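# The nearest neighbor estimate of the residual variance in the degenerate case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Devroye, Györfi, Lugosi, and Walk proved that their nearest neighbor estimate is asymptotically normal when $X\in\mathbb R^d$ has a density and $Y$ is bounded. One case is excluded: up to scaling, $Y$ is a $\pm1$-valued function of $X$. We determine how far the normal law extends to this case, assuming only that $X$ has a density. The estimate is then an affine function of the number of hold-out errors of the nearest neighbor rule. Let $s_n$ be the standard deviation of this number. Along subsequences with $s_n\to\infty$, the possible limit laws of the standardized count are exactly the centered infinitely divisible laws with variance at most one and no negative jumps. A single distribution with a smooth density produces all of them. Normality can fail along sample sizes $n_j\ge 2n_{j-1}$, with $s_{n_j}$ of a prescribed order $b_j\uparrow\infty$, if and only if $b_j=O(\log(n_j/n_{j-1}))$. Nevertheless, whenever $s_n\to\infty$, the central limit theorem holds outside a set of sample sizes of density zero.

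**Key words:** residual variance, nearest neighbor rule, hold-out estimate, infinitely divisible laws, size-biased coupling.

## 1 Introduction

This paper concerns the one case left out of the central limit theorem for the nearest neighbor estimate of the residual variance. A natural guess is that the theorem survives there after standardization, provided that the fluctuations are much larger than the contribution of one observation. We show that the guess is false and describe the laws that can replace the normal one. We also show that it is true for almost all sample sizes.

Let $(X,Y)$ be a random element of $\mathbb R^d\times\mathbb R$ with bounded $Y$. Throughout, the distribution $\mu$ of $X$ has a density. With $m(x)=\mathbb E[Y\mid X=x]$, the residual variance equals $\mathbb EY^2-\mathbb E\,m(X)^2$. Take two independent i.i.d. samples from the distribution of $(X,Y)$,
$$D_n=((X_1,Y_1),\dots,(X_n,Y_n)),\qquad D_n'=((X_1',Y_1'),\dots,(X_n',Y_n')),$$
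and let $m_n(x)$ be the label of the point of $D_n$ closest to $x$. Devroye, Györfi, Lugosi, and Walk [6] estimate $\mathbb E\,m(X)^2$ by
$$S_n=\frac1n\sum_{i=1}^nY_i'\,m_n(X_i').$$
By their Theorem 1, $\sqrt n(S_n-\mathbb ES_n)$ has a nondegenerate normal limit provided that
$$\sigma_1^2=\mathbb E\big[\mathbb E[Y^2\mid X]^2\big]-\big(\mathbb E\,m(X)^2\big)^2>0.$$
Jensen's inequality shows that $\sigma_1=0$ exactly when $Y=m(X)$ and $|Y|$ is constant, almost surely. The excluded case is thus noiseless binary classification. Errors become rare, and their fluctuations depend on the fine structure of two arbitrary measurable sets and an arbitrary density.

Earlier results do not cover this situation. Chatterjee's normal approximation for nearest neighbor statistics [4] is distribution-free, but it needs a variance that grows like a power of $n$. The limit theorem of Lin and Han [16] for the Azadkia–Chatterjee coefficient also excludes responses that are functions of $X$. The closest work is on the Voronoi approximation of a set, by Schulte [19], Lachièze-Rey and Peccati [13], Lachièze-Rey and Vega [15], and Lachièze-Rey, Schulte, and Yukich [14]. These papers prove normal laws for volume functionals, under conditions on the boundary of the set and on the sampling distribution. Austern and Zhou [2, Section 4.5] give a one-dimensional example in which the cross-validated error of the nearest neighbor rule is not asymptotically normal. We know of no earlier description of the possible limits, or of the sample sizes at which normality can fail.

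Our proofs use the size-bias form of Stein's method (Goldstein and Rinott [9]), with a coupling that moves points out of a ball, as in Goldstein and Penrose [8]. The link between size biasing and infinite divisibility is classical [1], and the use of a differential equation for the characteristic function goes back to Tikhomirov [20]. The main new step is Lemma 3, which shows that the increment of the coupling is nearly independent of the data, however rare the errors are. The examples use blocks of equal weights, familiar from infinite occupancy schemes [3, 12], arranged in the manner of Doeblin's universal laws [7, Section XVII.9]. The exceptional sample sizes are counted as in Borel's growth lemma from Wiman–Valiron theory [11].

Section 2 states the results. Section 3 applies them to classes with irregular boundaries, and Section 4 contains the proofs of the theorems.

## 2 Limit laws and normal approximation

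From now on, unless stated otherwise, $Y$ takes values in $\{-1,1\}$ and is not almost surely constant. Noise is allowed, although our examples have none. Put
$$M_n=\sum_{i=1}^n\mathbb 1_{\{m_n(X_i')\ne Y_i'\}},\qquad \lambda_n=\mathbb EM_n,\qquad s_n^2=\operatorname{Var}(M_n),$$
so that $S_n=1-2M_n/n$. We study
$$\overline M_n=\frac{M_n-\lambda_n}{s_n}=-\frac{S_n-\mathbb ES_n}{\sqrt{\operatorname{Var}(S_n)}}.$$
Call the distribution of $(X,Y)$ *smooth and noiseless* if $X$ has an infinitely differentiable density and $Y=m(X)$ for a Lipschitz function $m$. The support of $X$ may be unbounded.

Let $\mathcal I$ be the class of laws with characteristic function
$$\exp\left(\int\frac{e^{i\theta x}-1-i\theta x}{x^2}\,\kappa(dx)\right),\tag{2.1}$$
where $\kappa$ is a measure on $[0,\infty)$ of total mass at most one. The integrand is extended to $x=0$ by continuity. These are the infinitely divisible laws with mean zero, variance at most one, and no negative jumps.

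**Theorem 1.** *Let $d\ge1$.*

*(i) If $\mu$ has a density and, along a subsequence, $s_n\to\infty$ and $\overline M_n$ converges in distribution, then the limit belongs to $\mathcal I$.*

*(ii) There is a smooth and noiseless distribution for which $s_n\to\infty$ and every law in $\mathcal I$ is the limit of a subsequence of $\overline M_n$.*

To find out when non-normal limits occur, let $\mathcal N$ be a standard normal variable and put
$$\Delta_n=d_W(\overline M_n,\mathcal N).$$
Here $d_W(V,V')$ is the Wasserstein distance, the supremum of $|\mathbb Eh(V)-\mathbb Eh(V')|$ over 1-Lipschitz functions $h$. Note that $\Delta_n\le2$. For a sum of independent indicators, this distance is at most a constant divided by the standard deviation. The same holds here unless the variance of $S_n$ has dropped sharply.

**Theorem 2.** *There is a constant $C$, depending only on $d$, such that if $\mu$ has a density and $1\le k\le n/2$, then*
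$$\Delta_n\le\frac C{s_n}\log\left(2+\frac{\operatorname{Var}(S_k)}{\operatorname{Var}(S_n)}\right).$$
*In particular, $\Delta_n\le C\log n/s_n$ for all $n\ge2$.*

The bound forces large non-normal fluctuations to occur at widely separated sample sizes. The next theorem shows that the separation it requires is also sufficient.

**Theorem 3.** *Let $d\ge1$, let $n_j$ be positive integers with $n_j\ge2n_{j-1}$, and let $b_j>0$ be nondecreasing and unbounded. The following are equivalent.*

*(a) For some distribution in which $X$ has a density, $s_{n_j}\asymp b_j$ and $\liminf_j\Delta_{n_j}>0$.*

*(b) $b_j=O(\log(n_j/n_{j-1}))$.*

*If (b) holds, there is a smooth and noiseless distribution with $s_n\to\infty$ and $s_{n_j}\asymp b_j$ for which $\overline M_{n_j}+1$ converges to the Poisson law with mean one.*

For example, take $n_j=2^{2^j}$ and $b_j=\log n_j$. By Theorem 2, the condition
$$\operatorname{Var}(S_n)\Big/\left(\frac{\log n}{n}\right)^2\to\infty$$
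implies asymptotic normality. By Theorem 3, no sequence of smaller order can take the place of $(\log n/n)^2$.

For any fixed distribution, however, such failures are rare.

**Theorem 4.** *Assume that $\mu$ has a density.*

*(i) For a constant $C$ depending only on $d$, and for all $\ell\ge1$,*
$$\frac1\ell\sum_{k=1}^{\ell}\ \max_{2^k\le n<2^{k+1}}s_n\Delta_n\le C.$$

*(ii) If $s_n\to\infty$, however slowly, then for every $\epsilon>0$,*
$$\Delta_n\le\frac{(\log s_n)^{1+\epsilon}}{s_n}$$
*for all $n$ outside a set of natural density zero.*

Combining this with [6] gives a statement with no excluded case.

**Corollary 1.** *Let $X$ have a density and let $Y$ be any bounded random variable. If $0<a_n=o(n)$ and $a_n(S_n-c_n)$ converges along the full sequence to a nondegenerate law, for some constants $c_n$, then that law is normal.*

*Proof.* If $\sigma_1>0$, use [6, Theorem 1] and the convergence of types theorem. Otherwise we may scale $Y$ to take the values $\pm1$. Since the limit is nondegenerate, Chebyshev's inequality gives $\liminf a_ns_n/n>0$. Hence $s_n\to\infty$. By Theorem 4(ii), a subsequence of $\overline M_n$ has a normal limit, and convergence of types applies again. □

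The condition $a_n=o(n)$ is needed. Let $X$ be uniform on $[0,1]$ and $Y=\operatorname{sign}(X-1/2)$. The length of the misclassified interval, multiplied by $n$, converges to an exponential law. Consequently $M_n$ has a geometric limit.

## 3 Illustration: classes with arbitrary boundaries

Theorem 2 reduces asymptotic normality to a modest lower bound on the variance. In dimension two or more, such a bound needs no regularity of the boundary between the classes.

**Corollary 2.** *Let $d\ge2$ and $Y=m(X)$, where $m:\mathbb R^d\to\{-1,1\}$ is measurable. Suppose that on some open ball the density of $X$ is bounded away from zero and infinity, and $m$ is not almost everywhere constant. Then*
$$\Delta_n=O\big(n^{-(d-1)/(2d)}\log n\big).$$

*Proof.* Constants in this proof depend on the distribution. Choose a smaller concentric ball $O$, of diameter $D$, on which $m$ is still not almost everywhere constant. Let $k=\lceil n^{1/d}\rceil$ and cut the segment between $x,x'\in O$ into $k$ equal pieces. The map from $(x,x')$ to the endpoints of a given piece has Jacobian $k^{-d}$. The triangle inequality therefore gives
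$$0<\iint_{O^2}|m(x)-m(x')|\,dx\,dx'\le k^{d+1}\iint_{O^2,\ \|x-x'\|\le D/k}|m(x)-m(x')|\,dx\,dx'.$$
For the pairs on the right, the ball centered at $x'$ with radius $\|x-x'\|$ has $\mu$-measure $O(1/n)$. Formula (4.3) below yields $\lambda_n\ge cn^2k^{-d-1}\ge c'n^{1-1/d}$ for large $n$. Now apply Lemma 1 and Theorem 2. □

Nothing is assumed outside the one ball. The corollary concerns the hold-out count. We do not claim it for the conditional error probability standardized by its own variance.

## 4 Proofs

Unless indicated otherwise, $c$ and $C$ denote positive constants depending only on $d$. Write $B_{x,r}$ for the closed ball with center $x$ and radius $r$, and put $u(x,z)=\mu(B_{x,\|x-z\|})$. Let $\gamma$ be the number of circular cones of opening angle $\pi/3$ needed to cover $\mathbb R^d$. For $0\le a\le1$,
$$\mu\{z:u(x,z)\le a\}=a,\qquad \mu\{x:u(x,z)\le a\}\le\gamma a.\tag{4.1}$$
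The first relation holds because $\mu$ has a density. The second is Lemma 6.2 of [10]. In particular, the kernel $K(x,z)=(1+nu(x,z))^{-2}$ satisfies
$$n\int K(x,z)\,\mu(dz)\le1,\qquad n\int K(x,z)\,\mu(dx)\le\gamma.\tag{4.2}$$
Summing over the index of the nearest neighbor gives
$$\lambda_n=n^2F_n,\qquad F_n=\mathbb E\big[\mathbb 1_{\{Y_1\ne Y_1'\}}(1-u(X_1',X_1))^{n-1}\big].\tag{4.3}$$
The sequence $F_n$ is positive and nonincreasing. Also $s_n^2\le n\lambda_n$, since $0\le M_n\le n$.

We often write $\lambda,s$ for $\lambda_n,s_n$. Put $G=\mathbb E[M_n\mid D_n]$. Given $D_n$, the count $M_n$ is binomial with parameters $n$ and $G/n$. Hence
$$s^2=\operatorname{Var}(G)+\sigma_0^2,\qquad\sigma_0^2=\mathbb E[G(1-G/n)]\le\lambda.\tag{4.4}$$

**Lemma 1.** *For all $n\ge1$, $\ s^2\ge\lambda(1-\lambda/n)\ge c\lambda$.*

*Proof.* By (4.4), $s^2=\lambda(1-\lambda/n)+(1-1/n)\operatorname{Var}(G)$. It remains to bound from below $1-\lambda/n$, the probability of a correct decision.

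Let $\mu_y(A)=\mathbb P\{X\in A,Y=y\}$. Let $A_y$ be the set of centers of balls $B$ with $\mu_y(B)<\epsilon\mu(B)$. By Besicovitch's theorem [17, Theorem 2.7], every bounded subset of $A_y$ is covered by countably many such balls with overlap at most a constant $N_d$. Thus $\mu_y(A_y)\le N_d\epsilon$. For $\epsilon=1/(4N_d)$ we get $\mathbb P\{X\notin A_Y\}\ge1/2$.

Fix $x\notin A_y$. Given the distance $r$ from $x$ to its second nearest neighbor, the first has label $y$ with probability $\mu_y(B_{x,r})/\mu(B_{x,r})\ge\epsilon$. (For $n=1$, let $r\to\infty$.) Therefore $1-\lambda/n\ge\epsilon/2$. □

We now define the coupling, for $n\ge8$. Independently of the data, draw the following objects, denoted jointly by $\omega$.

- Two labeled points $(\xi',\eta'),(\xi,\eta)$, with density $\mathbb 1_{\{\eta\ne\eta'\}}(1-u(\xi',\xi))^{n-1}/F_n$ relative to two independent copies of $(X,Y)$. Set
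$$B=B_{\xi',\|\xi'-\xi\|},\qquad U=\mu(B),\qquad T=1+nU.$$
- An independent index $J$, uniform on $\{1,\dots,n\}$.
- Given the above, i.i.d. pairs $(\widetilde X_j,\widetilde Y_j)$, $j\le n$, distributed as $(X,Y)$ conditioned on $X\notin B$.

Let $R=\{J\}\cup\{j:X_j\in B\}$. Form $D_n^*=((X_j^*,Y_j^*))_{j\le n}$ from $D_n$ by replacing the $J$-th pair with $(\xi,\eta)$, and the $j$-th pair with $(\widetilde X_j,\widetilde Y_j)$ for each $j\in R\setminus\{J\}$.

Given a test point and its nearest neighbor, the other training points are i.i.d. outside the ball that these two determine. Hence $D_n^*$ has the law of $D_n$ conditioned on an error at $X_1'$. This law has density $G/\lambda$ relative to that of $D_n$. Writing $G+\delta$ for the value of $G$ computed from $D_n^*$, we obtain, for every bounded measurable $f$ on $[0,n]$,
$$\mathbb E[Gf(G)]=\lambda\,\mathbb Ef(G+\delta),\qquad\text{and so}\qquad\operatorname{Var}(G)=\lambda\,\mathbb E\delta.\tag{4.5}$$
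We write $\mathbb E_\omega$ for integration over $\omega$ with the data fixed.

**Lemma 2.** *For every index $j$, every measurable $\varphi\ge0$, and every value of the data,*
$$\lambda\,\mathbb E\big[e^{T/4}(1-U)^{-2}\big]\le Cn,\tag{4.6}$$
$$\lambda\,\mathbb E_\omega\big[e^{T/4}\mathbb 1_{\{j\in R\}}\big]\le C,\tag{4.7}$$
$$\lambda\,\mathbb E_\omega\Big[e^{T/4}\sum_{j\in R}\varphi(X_j^*)\Big]\le Cn\int\varphi\,d\mu.\tag{4.8}$$

*Proof.* Put $Q=e^{T/4}(1-U)^{-2}$. The density of the two labeled points, multiplied by $\lambda Q$, is at most $2n^2e^{-nU/4}$. Integrating over $\xi'$ by (4.1) gives
$$\lambda\,\mathbb E[Q\varphi(\xi)]\le8\gamma n\int\varphi\,d\mu.$$
For a fixed point $z$, the event $z\in B$ implies $U\ge u(\xi',z)$. Integrating first over $\xi$ and then over $\xi'$ gives
$$\lambda\,\mathbb E[Q\mathbb 1_{\{z\in B\}}]\le8n\int e^{-nu(x,z)/4}\mu(dx)\le32\gamma.$$
The three claims follow from these two bounds, because $\mathbb P\{J=j\}=1/n$ and the conditional mean of $\varphi(\widetilde X_j)$ is at most $(1-U)^{-1}\int\varphi\,d\mu$. □

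**Lemma 3.** *For every 1-Lipschitz function $h:\mathbb R\to\mathbb C$,*
$$\operatorname{Var}\big(\lambda\,\mathbb E[h(\delta)\mid D_n]\big)\le C\lambda.$$

*Proof.* Recall that $\delta$ is $n$ times the difference of the error probabilities of two nearest neighbor rules. Define $\delta_k$ in the same way after deleting the $k$-th pair from both $D_n$ and $D_n^*$. It does not depend on $(X_k,Y_k)$. By the Efron–Stein inequality, the variance in question is at most
$$\sum_{k=1}^n\mathbb E\big(\lambda\,\mathbb E_\omega|\delta-\delta_k|\big)^2.\tag{4.9}$$

Let $B_x$ be the smallest closed ball centered at $x$ that contains two of $X_1,\dots,X_n$. Define $B_x^+\supset B_x$ in the same way using only the $X_j$ with $j\notin R$, and let $B_x^+=\mathbb R^d$ if there are fewer than two of them. Put $H(x)=1+n\mu(B_x^+)$. Then
$$H(x)^2K(x,z)\ge1\qquad\text{for }z\in B_x^+.\tag{4.10}$$
Introduce the weights
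$$a(x)=\sum_{j\in R}\big(\mathbb 1_{\{X_j\in B_x\}}+K(x,X_j^*)\big),\qquad w_k(x)=K(x,X_k)\,a(x)+\mathbb 1_{\{k\in R\}}K(x,X_k^*).$$
We claim that
$$|\delta-\delta_k|\le2n\int H^4w_k\,d\mu.\tag{4.11}$$

Write $\delta-\delta_k=n\int g_k\,d\mu$, where $g_k(x)$ is an alternating sum of four conditional error probabilities at $x$. Thus $|g_k|\le2$. If $g_k(x)\ne0$, then $k$ is the index of the nearest neighbor of $x$ in $D_n$ or in $D_n^*$. There are two cases.

- Suppose that $k\in R$ and $X_k^*$ is the nearest neighbor in $D_n^*$. Then $X_k^*\in B_x^+$, so $H(x)^2w_k(x)\ge1$.
- Otherwise $X_k\in B_x^+$. Moreover, some $j\in R$ has $X_j\in B_x$ or $X_j^*\in B_x$. If not, $x$ would have the same two nearest neighbors in both samples, and $g_k(x)$ would vanish. Using (4.10) twice gives $H(x)^4w_k(x)\ge1$.

This proves (4.11).

For $\mu$-almost every $x$, the ball $B_x$ contains exactly two of the $X_j$. So (4.7), (4.8) and (4.2) give $\lambda\,\mathbb E_\omega[e^{T/4}a(x)]\le C$. Another use of (4.2) and (4.7) gives
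$$\lambda\,\mathbb E_\omega\Big[e^{T/4}\,n\int w_k\,d\mu\Big]\le C$$
for almost every value of the data. By (4.11) and the Cauchy–Schwarz inequality in $(\omega,x)$, the sum (4.9) is at most
$$C\lambda\,\mathbb E\Big[e^{-T/4}\sum_k n\int H^8w_k\,d\mu\Big].\tag{4.12}$$

To bound $H$, condition on $\omega,X_j,X_k$. The points with indices outside $\{J,j,k\}$ are still i.i.d. with law $\mu$, and there are at least $n-3$ of them. Suppose that $H(x)>T+v$. Take the ball around $x$ of measure $U+v/n$ and remove $B$ from it. The remaining set has measure at least $v/n$ and contains at most one of these points. This has probability at most $2(1-v/(2n))^{n-3}\le2e^{-v/4}$. Therefore
$$\mathbb E[H(x)^{10}\mid\omega,X_j,X_k]\le CT^{10}.\tag{4.13}$$

By (4.10), $H^8w_k\le H^{10}\overline w_k$, where
$$\overline w_k(x)=K(x,X_k)\sum_j\mathbb 1_{\{j\in R\}}\big(K(x,X_j)+K(x,X_j^*)\big)+\mathbb 1_{\{k\in R\}}K(x,X_k^*).$$
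Each term depends only on $x,\omega,X_j,X_k$, so (4.13) applies term by term. For $k\ne j$, the factor $K(x,X_k)$ has mean at most $1/n$ given $\omega$ and $X_j$. For $k=j$, bound it by one. Integrating over $x$ by (4.2), we find
$$\mathbb E\Big[\sum_kn\int H^8w_k\,d\mu\ \Big|\ \omega\Big]\le CT^{10}\cdot5\gamma\,\mathbb E\big[|R|\ \big|\ \omega\big]\le CT^{11}.$$
Since $T^{11}e^{-T/4}$ is bounded, (4.12) is at most $C\lambda$. □

**Lemma 4.** $\lambda\,\mathbb E|\delta|\le Cs^2$.

*Proof.* By (4.5), $\lambda\mathbb E|\delta|=\operatorname{Var}(G)+2\lambda\mathbb E\delta^-$. In view of Lemma 1, it suffices to prove $\lambda\mathbb E\delta^-\le C\lambda$.

Let $E$ be the event that $m_n(X_1')\ne Y_1'$. Let $B'$ be the ball centered at $X_1'$ that passes through its nearest neighbor in $D_n$. The error can disappear only if one of the following occurs:

- $E_1$: the index of this neighbor belongs to $R$;
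- $E_2$: $\xi\in B'$;
- $E_3$: $X_j\in B$ and $\widetilde X_j\in B'$ for some $j$.

Hence $\lambda\mathbb E\delta^-\le\lambda n\sum_{i=1}^3\mathbb P\{E\cap E_i\}$. By (4.7), the first term is at most $Cn\mathbb P\{E\}=C\lambda$. By (4.1), $\mathbb P\{E_2\}=\mathbb E(1-u(X_1',\xi))^n\le\gamma/n$, so the second is at most $\gamma\lambda$.

Given $E$, the variable $U'=\mu(B')$ is an independent copy of $U$. Given also $B$ and $B'$, the expected number of training points in $B$ is at most $1+nU/(1-U')\le T/(1-U')$. Each $\widetilde X_j$ falls in $B'$ with conditional probability at most $U'/(1-U)$. The third term is therefore at most
$$\frac{\lambda^2}n\left(\mathbb E\frac T{1-U}\right)^2\le\frac{\lambda^2}n\,\mathbb E\frac{T^2}{(1-U)^2}\le C\lambda,$$
by (4.6). □

**Lemma 5.** *There is a constant $c>0$ such that $\mathbb E[e^{c|\delta|}\mid\omega]\le e^T$.*

*Proof.* Condition on $\omega$, $R$ and $(X_j)_{j\in R}$. Call the other training points free. They are i.i.d. with law $\mu(\cdot\mid B^c)$. The two rules agree at $x$ unless some $z\in\{X_j,X_j^*:j\in R\}$ is at least as close to $x$ as every free point.

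Cover the space by $\gamma$ cones of opening angle $\pi/3$ with apex $z$. If $x$ and $X_i$ lie in the same cone and $0<\|X_i-z\|<\|x-z\|$, then $\|x-X_i\|<\|x-z\|$. So the rules agree outside a union $\Omega$ of $2\gamma|R|$ cones, each cut off at the distance of its first free point, if it has one. Thus
$$|\delta|\le nU+n\mu(\Omega\setminus B).$$

Suppose that $(2\gamma+1)|R|\le n/2$, and reveal the truncated cones one at a time. Each reveals at most one new free point. Before each step, at least $n/2$ free points remain, and they are i.i.d. with law $\mu$ conditioned on the unexplored part of $B^c$. The measure added by the step therefore exceeds $v$ with conditional probability at most $e^{-nv/2}$. It follows that the conditional mean of $e^{|\delta|/4}$ is at most $e^{T/4}2^{2\gamma|R|}$.

If instead $(2\gamma+1)|R|>n/2$, then $|\delta|\le n\le(4\gamma+2)|R|$. In both cases the conditional mean is at most $e^{T+C|R|}$.

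Given $\omega$, the variable $|R|-1$ is binomial with parameters $n-1$ and $U$. Hence $\mathbb E[e^{|\delta|/4}\mid\omega]\le e^{CT}$, and Jensen's inequality finishes the proof. □

### Proof of Theorem 2

We prove a more flexible bound, which is also needed for Theorem 4. Let $n\ge8$, let $1\le r\le n/2$ be an integer, and put
$$\rho=n/r\ge2,\qquad\Lambda=F_{n-r}/F_n\ge1.$$
We show that
$$s_n^2\le C\lambda_n\,\rho\log(2\Lambda)\qquad\text{and}\qquad s_n\Delta_n\le C\rho\log(\rho\Lambda).\tag{4.14}$$

By Lemma 5 and Jensen's inequality,
$$\mathbb Ee^{c|\delta|/\rho}\le\mathbb Ee^{T/\rho}\le2\,\mathbb E(1-U)^{-r}=2\Lambda.$$
Thus $\mathbb E|\delta|\le C\rho\log(2\Lambda)$, and the first part of (4.14) follows from (4.4) and (4.5). With $v=(2\rho/c)\log(\rho^2\Lambda)$, we also have
$$\mathbb E\big[\delta^2\mathbb 1_{\{|\delta|>v\}}\big]\le C\rho^2e^{-cv/(2\rho)}\,\mathbb Ee^{c|\delta|/\rho}\le C.$$
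Lemmas 1 and 4 now give
$$\lambda\mathbb E\delta^2\le v\lambda\mathbb E|\delta|+C\lambda\le Cs^2\rho\log(\rho\Lambda).\tag{4.15}$$

Next we replace the randomness of the test sample by an independent normal variable. Define
$$W_n=(G-\lambda+\sigma_0\mathcal N)/s,$$
which has mean zero and variance one. Put $V=G(1-G/n)$ and $V_0=\lambda(1-\lambda/n)$. A binomial law is within an absolute constant, in $d_W$, of the normal law with the same mean and variance [5, Chapter 4]. Hence $d_W(M_n,G+\sqrt V\mathcal N)\le C$.

Since $|V-V_0|\le|G-\lambda|$,
$$\big\|\sqrt V-\sqrt{V_0}\big\|_2\le\min\big(\sqrt s,\ s/\sqrt{V_0}\big).$$
The same bound holds for $|\sigma_0-\sqrt{V_0}|$, because $\sigma_0=\|\sqrt V\|_2$. By Lemma 1,
$$s\,d_W(\overline M_n,W_n)\le C+C\min\big(\sqrt s,\ s/\sqrt\lambda\big).\tag{4.16}$$
By the first part of (4.14), the right side is at most $C\rho\log(\rho\Lambda)$.

For bounded $f$ with bounded derivative, (4.5) and Gaussian integration by parts yield
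$$\mathbb E[W_nf(W_n)]=\frac\lambda s\,\mathbb E\big[f(W_n+\delta/s)-f(W_n)\big]+\frac{\sigma_0^2}{s^2}\,\mathbb Ef'(W_n).\tag{4.17}$$
By Stein's method [5, Lemma 2.4], $d_W(W_n,\mathcal N)$ is at most the supremum of $|\mathbb E[W_nf(W_n)-f'(W_n)]|$ over bounded $f$ such that $|f'|\le1$ and $f'$ is 2-Lipschitz. Expand $f$ in (4.17) and use $s^2=\lambda\mathbb E\delta+\sigma_0^2$. This gives
$$d_W(W_n,\mathcal N)\le\frac{\sqrt{\operatorname{Var}(\lambda\mathbb E[\delta\mid D_n])}}{s^2}+\frac{\lambda\mathbb E\delta^2}{s^3}\le\frac{C\rho\log(\rho\Lambda)}s,$$
by Lemmas 1 and 3 and (4.15). Together with (4.16), this proves (4.14).

Now take $r=\lfloor n/2\rfloor$, so that $\rho\le3$. For $k\le n/2$, Lemma 1 gives $F_{n-r}\le F_k\le C\operatorname{Var}(S_k)$. The first part of (4.14) gives $\operatorname{Var}(S_n)\le CF_n\log(2\Lambda)$. Therefore
$$\frac\Lambda{\log(2\Lambda)}\le C\,\frac{\operatorname{Var}(S_k)}{\operatorname{Var}(S_n)},$$
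and the second part of (4.14) proves the main bound. For $n<8$, it holds because $s_n\Delta_n\le2n$.

For the last assertion, take $k=1$ if $s_n\ge1$, and use $\Delta_n\le2$ otherwise. □

### Proof of Theorem 4

(i) Put $\overline F_n=\max(F_n,8^{-\ell-1})$, and let $2^k\le n<2^{k+1}$ with $3\le k\le\ell$. If $F_n\le8^{-\ell-1}$, then $s_n^2\le n^3F_n\le1$. Otherwise apply (4.14) with $r=\lfloor n/2\rfloor$. In both cases,
$$s_n\Delta_n\le C+C\log\big(\overline F_{2^{k-1}}/\overline F_{2^{k+1}}\big).$$
The sum of the logarithms over $k$ telescopes and is at most $2(\ell+1)\log8$. The terms with $k\le2$ are bounded.

(ii) Fix $A\ge2$ and let $N$ be large. For $N<n\le2N$ we have $s_n\ge1$, and hence $1/n\le\lambda_n\le n$. Since $F_n$ is monotone, the sets
$$I_j=\{n\in(N,2N]:e^j\le N^2F_n<e^{j+1}\},\qquad j\in\mathbb Z,$$
are intervals of integers. They are empty unless $|j|\le C\log N$. From each nonempty $I_j$ remove its first
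$$r_j=\left\lfloor\frac N{A(1+|j|)^{1+\epsilon/2}}\right\rfloor\ge1$$
elements, or all of them if it has fewer. At most $C_\epsilon N/A$ integers are removed.

If $n\in I_j$ remains, then $n-r_j\in I_j$. So (4.14) applies with
$$\Lambda\le e,\qquad\rho\le C_\epsilon A(1+|\log\lambda_n|)^{1+\epsilon/2}.$$
If $\lambda_n\le1$, its first part bounds $s_n$ by a constant depending only on $d,A,\epsilon$. This is impossible for large $N$. Thus $1\le\lambda_n\le Cs_n^2$, and the second part gives $s_n\Delta_n\le(\log s_n)^{1+\epsilon}$ for large $N$.

The exceptional set therefore has at most $C_\epsilon N/A$ elements in $(N,2N]$, for all large $N$. As $A$ is arbitrary, it has density zero. □

### Proof of Theorem 1(i)

Let $\Xi$ have the limit law. By (4.16), $W_n$ also converges to $\Xi$. Since $\mathbb EW_n^2=1$, we have $\mathbb E\Xi=0$ and $\mathbb E\Xi^2\le1$. For the same reason, the characteristic functions $\phi_n$ of $W_n$ and $\phi$ of $\Xi$ satisfy both $\phi_n\to\phi$ and $\phi_n'\to\phi'$.

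Define signed measures on the line by
$$\kappa_n(A)=s^{-2}\big(\sigma_0^2\mathbb 1_{\{0\in A\}}+\lambda\,\mathbb E[\delta\,\mathbb 1_{\{\delta/s\in A\}}]\big).$$
Apply (4.17) with $f(w)=e^{i\theta w}$. By Lemma 3, replacing $\mathbb E[e^{i\theta\delta/s}-1\mid D_n]$ by its mean changes the right side by at most $C|\theta|\sqrt\lambda/s^2\le C|\theta|/s$. Therefore
$$\phi_n'(\theta)=i\phi_n(\theta)\int\frac{e^{i\theta x}-1}x\,\kappa_n(dx)+o(1).$$
By Lemma 4, the $\kappa_n$ have bounded total variation. Along a further subsequence they converge to a finite signed measure $\kappa$, when tested against continuous functions vanishing at infinity. The integrand above is such a function. Passing to the limit and solving the differential equation shows that $\phi$ has the form (2.1), with this signed measure.

It remains to show that $\kappa$ is nonnegative and lives on $[0,\infty)$. By construction, it is nonnegative on $(0,\infty)$ and nonpositive on $(-\infty,0)$. Its Jordan parts $\kappa^+$ and $\kappa^-$ thus live on $[0,\infty)$ and $(-\infty,0]$, respectively. Let $\Xi^\pm$ have the infinitely divisible laws given by (2.1) with $\kappa^\pm$, and take $\Xi^-$ independent of $\Xi$. Then $\Xi+\Xi^-$ has the law of $\Xi^+$.

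For $t>0$, Jensen's inequality gives $\mathbb Ee^{-t\Xi}\ge1$, so $\mathbb Ee^{-t\Xi^-}\le\mathbb Ee^{-t\Xi^+}$. The logarithms of these exponential moments, finite or not, are obtained by putting $-t$ in place of $i\theta$ in the exponent of (2.1) [18, Theorem 25.17]. Hence
$$\int\frac{e^{-tx}-1+tx}{t^2x^2}\,\kappa^-(dx)\le\int\frac{e^{-tx}-1+tx}{t^2x^2}\,\kappa^+(dx).$$
As $t\to\infty$, the right side tends to $\kappa^+(\{0\})/2$. The left side tends to infinity unless $\kappa^-$ is concentrated at zero. So it is concentrated there, and $\kappa^-(\{0\})\le\kappa^+(\{0\})$. Mutual singularity gives $\kappa^-=0$. Finally, $\kappa(\mathbb R)=\mathbb E\Xi^2\le1$. □

### The construction

The examples for Theorems 1(ii) and 3 are built from the same pieces. A *pair of weight $p$* consists of two unit balls with centers at distance 10. The light ball has mass $p$ and label $1$. The heavy ball has mass $4p$ and label $-1$.

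We use countably many pairs, of total mass at most $1/2$. One further unit ball, with label $-1$, carries the remaining mass. The pairs and this extra ball are placed at distance at least 100 from one another. Within each ball the density is a multiple of a fixed smooth bump. The resulting distribution is smooth and noiseless.

Call a ball empty if it contains no training point. Test points in a nonempty ball are classified correctly. Test points in an empty light ball are misclassified if its heavy partner is nonempty. In particular, the number of errors in a ball of mass $p$ has $L_2$ norm at most
$$\chi(np),\qquad\text{where }\chi(y)=e^{-y/2}(y+\sqrt y).\tag{4.18}$$

A *type* is a finite list of positive numbers $(x_i,\beta_i)_{i\le q}$. A *stage* of this type, with parameters $(n,t)$, consists of $N_i=\lceil\beta_ie^{x_it}\rceil$ pairs of weight $x_it/n$ for each $i\le q$.

**Lemma 6.** *Fix a type, and let $t\to\infty$ with $t^2=o(n)$. Let $M'$ be the number of errors, at sample size $n$, in a stage with parameters $(n,t)$. Then $M'/t$ converges to $\sum_ix_i\Pi_i$ in distribution and with its first two moments, where the $\Pi_i$ are independent Poisson variables with means $\beta_i$. The convergence is uniform over the rest of the construction.*

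*Proof.* Let $P_i$ count the empty light balls of the $i$-th kind. With $(N)_k$ denoting the falling factorial,
$$\mathbb E\prod_i(P_i)_{k_i}=\prod_i(N_i)_{k_i}\cdot\Big(1-\frac tn\sum_ik_ix_i\Big)^n\to\prod_i\beta_i^{k_i}.$$
So $(P_i)$ converges to $(\Pi_i)$ with all moments. The number $M''$ of test points in these empty balls is conditionally binomial with mean $t\sum_ix_iP_i$. Thus $\mathbb E(M''/t-\sum_ix_iP_i)^2=O(1/t)$.

Finally, $|M'-M''|$ is at most the number of test points in pairs whose heavy ball is empty. Its $L_2$ norm is at most
$$\sum_iN_ie^{-2x_it}\big(5x_it+\sqrt{5x_it}\big)\to0.\qquad\square$$

Below we choose stages with parameters $(n_j,t_j)$, where $t_j\to\infty$, and with total mass at most $1/4$. To make $s_n\to\infty$ along the full sequence, we then add a *background* of $\nu_k$ pairs of weight $2^{-k}$ for each $k$. Here $\nu_k=0$ for $k\le10$, $\nu_{k+1}-\nu_k\in\{0,1\}$, and $\nu_k\to\infty$. The background has mass less than $1/4$.

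Let $2^k\le n<2^{k+1}$. Each pair of weight $2^{-k}$ produces an error with probability bounded away from zero. So $\lambda_n\ge c\nu_k$, and $s_n\to\infty$ by Lemma 1. On the other hand, by (4.18), the number of background errors has $L_2$ norm at most
$$\sum_l(\nu_k+|l-k|)\big(\chi(n2^{-l})+\chi(4n2^{-l})\big)\le C(1+\nu_k).$$
We let $\nu_k$ grow so slowly that this is $o(t_j)$ at $n=n_j$.

### Proof of Theorem 1(ii)

List the types with rational entries so that each appears infinitely often. Stage $j$ has the $j$-th type and $t_j=\sqrt{\log n_j}$. For a fixed type, its mass tends to zero as $n_j\to\infty$. Starting from $n_0=1$, we can therefore choose $n_j>n_{j-1}$ so large that the following hold.

- The mass of stage $j$ is at most $2^{-j-2}/n_{j-1}$.
- At sample size $n_j$, the number of errors in the earlier stages and the extra ball has $L_2$ norm at most one. This is possible by (4.18).
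- The number of errors in stage $j$, divided by $t_j$, is within $1/j$ of its limit from Lemma 6 in quadratic Wasserstein distance.

At sample size $n_j$, the number of test points in later stages is binomial with mean at most one. Thus the number of errors outside stage $j$ is $o(t_j)$ in $L_2$. Along the indices $j$ of a given type,
$$\overline M_{n_j}\to\frac{\sum_ix_i(\Pi_i-\beta_i)}{\big(\sum_i\beta_ix_i^2\big)^{1/2}}\qquad\text{in distribution.}$$
The measures $\kappa$ of these limits approximate every finitely supported probability measure on $(0,\infty)$. They are therefore vaguely dense among the measures on $[0,\infty)$ of mass at most one. Since the integrand in (2.1) vanishes at infinity, the limits are dense in $\mathcal I$. The set of subsequential limit laws is closed, so it contains $\mathcal I$. □

### Proof of Theorem 3

Assume (a). Since $b_j$ is nondecreasing,
$$\operatorname{Var}(S_{n_{j-1}})/\operatorname{Var}(S_{n_j})=O\big((n_j/n_{j-1})^2\big).$$
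Theorem 2 with $k=n_{j-1}$ gives (b).

Conversely, suppose that $b_j\le A\log(n_j/n_{j-1})$. Then $n_j/n_{j-1}\to\infty$. For $j\ge j_0$, use a stage with $q=x_1=\beta_1=1$ and $t_j=b_j/(4A)$. Note that $t_j\le\log n_j$, so Lemma 6 applies. If $j_0$ is large, then $t_j\ge1$, $n_j\ge8n_{j-1}$, and the mass of stage $j$ is
$$\frac{5t_j\lceil e^{t_j}\rceil}{n_j}\le\frac{e^{2t_j}}{n_j}\le(n_jn_{j-1})^{-1/2}.$$
These masses sum to at most $1/4$ for large $j_0$.

Consider the sample size $n_j$. The number of test points in later stages is binomial with mean at most
$$n_j\sum_{l>j}(n_ln_{l-1})^{-1/2}\le2(n_j/n_{j+1})^{1/2}\to0.$$
By (4.18), the number of errors in earlier stages has $L_2$ norm at most
$$C\sum_{j_0\le l<j}\exp\left(t_l-\frac{t_ln_j}{4n_l}\right)\le C\sum_{j_0\le l<j}e^{-n_j/(8n_l)}\to0.$$
The extra ball and the background contribute $o(t_j)$ in $L_2$.

By Lemma 6, $M_{n_j}/t_j$ converges, with its first two moments, to the Poisson law with mean one. Hence $s_{n_j}\sim t_j\asymp b_j$, and $\overline M_{n_j}+1$ has the same Poisson limit. This proves (a) and the final assertion. □
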